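# Parallel Replacement under Economies of Scale Can Require a Horizon of exp(Θ(√(N log N))) Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer programs for the parallel replacement problem are solved over a finite horizon. Twice the maximum asset age $N$ is a customary choice when the infinite horizon decision at time zero is wanted. We determine the horizon needed in the worst case under constant demand, stationary costs and a fixed rational discount factor. For data of at most $N^2$ bits per number, it lies between $\exp((1/\sqrt2-o(1))\sqrt{N\ln N})$ and $\exp((1+o(1))\sqrt{N\ln N})$. With a fixed number $g\ge2$ of initial age clusters, it is $\Theta(N^g)$. The same bounds hold, without the restriction on the data, for the time an optimal schedule needs to become periodic and for its period. The lower bounds concern exact optimality. They use large fleets and finely tuned costs, with operating costs that increase and salvage values that decrease with age. If the marginal cost of holding an asset strictly increases with age, all three quantities are $O(gN^2)$.

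**Keywords:** Parallel Replacement, Economies of Scale, Solution Horizon, No-Splitting Rule, Landau's Function.

## 1 Introduction

In the parallel replacement problem under economies of scale (PRES), a firm operates a fleet of assets with maximum age $N$ and pays a fixed charge in every period in which it buys. Jones et al. [7] proved the no-splitting rule, by which a cluster of assets of equal age need never be divided. Clusters can therefore only merge, and under stationary costs some optimal schedule eventually stops merging and enters a cycle. This paper asks how long that can take, how long the cycle can be, and how far ahead a model must look to get the first decision right.

Much of the literature on PRES is algorithmic. Chen [3] solves the stationary infinite horizon problem under additional cost assumptions and treats general finite horizon problems by Benders' decomposition. McClurg and Chand [10] give a forward algorithm with a forecast horizon result, as Sethi and Chand [13] had done for a single machine. Hartman and Luo [6] derive cutting planes from the no-splitting rule and use them in branch-and-cut. Büyüktahtakın et al. [2] extend that work to several asset types.

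Our starting point is the horizon in [6]. Citing Bean et al. [1], Hartman and Luo motivate their problem sizes by the convention that a horizon $T$ of at least $2N$ is used to obtain the infinite horizon decision at time zero. Their program has $\Theta(NT)$ variables. Cuts speed up its solution but do not change its optimum, so the reach of the approach depends on how large $T$ must really be.

The turnpike theorem of Shapiro [14] shows that a sufficient horizon exists; see also Lewis and Paul [9]. Quantitative bounds, such as that of Tseng [15], grow with the number of states. With $g$ initial clusters the evident bound on that number is $N^g$, and $g$ can be of order $N$. We know of no earlier superpolynomial lower bound for PRES with data of polynomial size, and of no general upper bound subexponential in $N$.

We make three contributions, all for constant demand, stationary costs and a fixed discount factor. For the statements about horizons, the discount factor is rational and the data have at most $N^2$ bits per number.

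First, we bound the time to reach a cycle, the length of the cycle and the required horizon by $\exp((1+o(1))\sqrt{N\ln N})$, for any number of clusters.

Second, we construct instances that attain these bounds up to a factor $\sqrt2$ in the exponent, and up to a constant factor when $g\ge2$ is fixed and the bound is $N^g$. For infinitely many $N$, every one of the horizons $2N,3N,4N,\dots$ up to $\exp(\Omega(\sqrt{N\log N}))$ gives the wrong first decision. No polynomial in $N$ can therefore replace $2N$. The instances have $2^{O(\sqrt N)}$ assets, and the cost of the wrong decision is extremely small.

Third, we show that strictly increasing marginal holding costs reduce all three quantities to $O(gN^2)$. Increasing operating costs and decreasing salvage values alone do not.

## 2 PRES under Stationary Costs

At each time $t=0,1,\dots$, every asset is either kept or replaced by a new one. An asset of age $N$ must be replaced. The parameters are:

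- $p$, the price of a new asset;
- $K>0$, the fixed charge paid at any time at which a purchase is made;
- $c_i$, the operating and maintenance (O&M) cost for one period at age $i$;
- $r_i$, the salvage value at age $i$;
- $\alpha\in(0,1)$, the discount factor;
- $n_1,\dots,n_g$, the sizes of the initial clusters, which have distinct ages in $\{1,\dots,N\}$.

The fleet size is $d=\sum_a n_a$. In the $T$-period problem, all assets are sold at time $T$. This is the constant demand model of [6] with $p_j=\alpha^jp$, $k_j=\alpha^jK$, $c_{ij}=\alpha^jc_i$ and $r_{ij}=\alpha^jr_i$. The horizon is infinite unless stated otherwise. The data *have $B$ bits* if $K$, $p$, $d$ and all $c_i$ and $r_i$ are integers of absolute value at most $2^B$.

A *plan* is any feasible solution, and a *schedule* is a plan that never splits a cluster. Optimal plans exist because the problem is a finite discounted dynamic program. Once the purchase times are fixed, each asset faces its own shortest path problem, and breaking ties consistently gives a schedule. An optimal schedule is therefore optimal among all plans, which is the no-splitting rule [7].

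The *state* at time $t$ lists the ages and sizes of the clusters before the decisions at $t$. A schedule *settles by time $\sigma$ with period $\lambda$* if its states at $t$ and $t+\lambda$ agree for all $t\ge\sigma$. We study three quantities of an instance.

- The *settling time* is the least $\sigma$ achieved by an optimal schedule.
- The *period* is the least $\lambda$ achieved by an optimal schedule.
- A horizon $T$ is *safe* if every optimal $T$-period schedule makes the same time zero decisions as some optimal infinite horizon schedule. The *solution horizon* is the least $H$ such that every $T\ge H$ is safe.

A *life* of a cluster is the interval from one purchase to the next. An initial cluster of age $i$ is treated as bought at time $-i$, which changes the objective by a constant. The cost per asset of a life of length $\ell$, discounted to its start, is

$$f(\ell)=p+\sum_{i=0}^{\ell-1}\alpha^ic_i-\alpha^\ell r_\ell .$$

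For a cluster of size $x$, define

$$V(x)=\min_{1\le\ell\le N}\frac{K+xf(\ell)}{1-\alpha^\ell},\qquad R(x,\ell)=\alpha^{-\ell}\bigl[K+xf(\ell)-(1-\alpha^\ell)V(x)\bigr].\tag{1}$$

The *regret* $R(x,\ell)$ is nonnegative. A length with zero regret is an *economic life* for size $x$. A *merge* occurs when $k\ge2$ clusters, of sizes $x_1,\dots,x_k$, are replaced at the same time. Its *gain* is $G=\sum_iV(x_i)-V(\sum_ix_i)$.

**Lemma 1** *The cost of a schedule is a constant plus*

$$E=\sum_{\text{lives}}\alpha^{t}R(x,\ell)-\sum_{\text{merges}}\alpha^tG,\tag{2}$$

*where $t$ is the time at which the life ends or the merge occurs.*

**Proof.** Each purchase time starts exactly one life. A life from $s$ to $t=s+\ell$ costs

$$\alpha^s\bigl(K+xf(\ell)\bigr)=\alpha^tR(x,\ell)+(\alpha^s-\alpha^t)V(x).\tag{3}$$

On summing, the terms in $V$ cancel except at merges and at the initial purchases. □

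## 3 Upper Bounds for PRES

Clusters of different sizes can have different economic lives. They can follow these lives and stay apart only if their purchase times form disjoint arithmetic progressions. Let $L=L(g,N)$ be the largest least common multiple of the differences of at most $g$ pairwise disjoint progressions $t_a+\ell_a\mathbb Z$ with all $\ell_a\le N$.

We use Landau's theorem [8]: the largest least common multiple of positive integers with sum at most $N$ is $\exp((1+o(1))\sqrt{N\ln N})$. Okhotin [11] and Petrov [12] study disjoint progressions when the sum of the differences is bounded. Here only each individual difference is bounded.

**Lemma 2** *We have $L\le N^g$ and, uniformly in $g$, $L\le\exp((1+o(1))\sqrt{N\ln N})$.*

**Proof.** The first bound is immediate. For the second, each of the $O(\sqrt N/\ln N)$ primes up to $\sqrt N$ contributes a factor of at most $N$ to the least common multiple. Together they contribute $\exp(O(\sqrt N))$.

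A prime $q>\sqrt N$ occurs at most to the first power. For each one that occurs, choose a progression $t_q+qh_q\mathbb Z$ from the family. Then $h_q\le N/q<\sqrt N$, and different primes select different progressions.

Two progressions intersect exactly when the greatest common divisor of their differences divides the difference of their offsets. Since $\gcd(qh_q,q'h_{q'})=\gcd(h_q,h_{q'})$, the larger progressions $t_q+h_q\mathbb Z$ are still disjoint. Comparing densities gives $\sum q/N\le\sum1/h_q\le1$. Landau's theorem now bounds the product of these primes. □

For $1\le i<N$, let $\mu_i=c_i+r_i-\alpha r_{i+1}$ be the *marginal holding cost* at age $i$. The next proof uses the pigeonhole argument familiar from knapsack periodicity [5]. Its last step is an exchange of the kind behind the older cluster replacement rule of [7].

**Theorem 1** *Some optimal schedule settles by time $g(L+3N^2)$ with period at most $L$. If $\mu_i$ is strictly increasing in $i$, the same holds with $N$ in place of $L$.*

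**Proof.** Take an optimal schedule with the fewest merges. A *run* is a maximal sequence of consecutive lives of one cluster, all starting at nonnegative times. It begins at a merge or at a first replacement, and it ends at the cluster's next merge or never.

Fix an economic life $\ell^*$ for the cluster of a run. If the run is infinite, replace it by lives of length $\ell^*$. If it is finite and has at least $\ell^*$ lives, two of its partial sums agree modulo $\ell^*$. Some block of consecutive lives then has total length divisible by $\ell^*$. Delete that block and insert lives of length $\ell^*$, of the same total length, at the front. No remaining life ends earlier than before, so the discounted regret does not increase. Repeat on the remaining original lives until fewer than $\ell^*$ are left.

By (3), these changes do not increase the cost when $K$ is charged separately for each life. If two lives now started at the same time, the plan would save a fixed charge and beat the optimum. The result is therefore an optimal schedule with the same merges. In it, each run follows one progression, except during its last $N^2$ periods.

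Let $s$ be zero or a merge time, and let $s'\le\infty$ be the first merge time after $s$. Suppose that $s'-s>L+3N^2$. The current run of every cluster starts before $s+N$ and follows a progression through time $s'-N^2$. Two intersecting progressions with differences at most $N$ meet in every interval of $N^2$ periods. Since no merge occurs between $s$ and $s'$, the progressions are disjoint. The states at $s+N$ and $s+N+\lambda$ thus agree, where $\lambda\le L$ is the least common multiple of the differences.

Let $J$ be the optimal cost from that state, and let $A$ be the cost of these $\lambda$ periods, discounted to their start. Then $J=A+\alpha^\lambda J$, so repeating them forever is optimal. If $s'$ were finite, this would give fewer merges. Hence $s'-s\le L+3N^2$ whenever $s'$ is finite. There are at most $g-1$ merges, and the case $s'=\infty$ gives the first claim.

Now let $\mu_i$ be strictly increasing, and note that $f(\ell+1)-f(\ell)=\alpha^\ell\mu_\ell$. Suppose that a life $(s_2,t_2)$ lies strictly inside a life $(s_1,t_1)$. Let one asset of each exchange its sale time and all later decisions with the other. The cost changes by

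$$\sum_{j=t_2}^{t_1-1}\alpha^j(\mu_{j-s_2}-\mu_{j-s_1})<0,$$

so an optimal schedule has no such pair of lives.

If two of the disjoint progressions above had differences $\ell<\ell'$, then $\ell$ consecutive lives of length $\ell'$ would contain $\ell'$ purchases of the other cluster. One of these lives would strictly contain a life of length $\ell$. Such a stretch fits in any interval of length $N^2$. Thus all the differences are equal, $\lambda\le N$, and the argument applies with $N$ in place of $L$. □

We pass to the solution horizon by bounding denominators, as in [15].

**Theorem 2** *Fix a rational $\alpha$. If the data have $B$ bits, the solution horizon is $O(g(L+N^2)+B)$. If $\mu_i$ is strictly increasing, it is $O(gN^2+B)$.*

**Proof.** Write $\alpha=w/v$ with positive integers $w,v$. For a feasible set $D$ of clusters to replace at time zero, let $Q(D)$ and $Q_T(D)$ be the least infinite horizon and $T$-period costs.

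Apply Theorem 1 to the state at time 1. It gives $Q(D)=\sum_t\alpha^t\gamma_t$, where the integers $\gamma_t$ have period $\lambda$ from time $\sigma$ on, and

$$\sigma+\lambda\le W:=g(L+3N^2)+L+1 .$$

Thus $Q(D)$ is a fraction with denominator $v^\sigma(v^\lambda-w^\lambda)\le v^W$. Distinct values of $Q$ therefore differ by at least $v^{-2W}$.

The cost of one period is at most $4\cdot4^B$ in absolute value, and the final salvage revenue is at most $4^B$ in absolute value. Hence

$$|Q_T(D)-Q(D)|\le 5\cdot4^B\alpha^T/(1-\alpha).$$

Every $T$ that makes the right side smaller than $v^{-2W}/2$ is safe. For the second claim, replace $L$ by $N$. □

## 4 Instances of PRES with a Late Merge

We give the clusters slightly different sizes, and hence different economic lives. A cluster can join another by replacing early, but this costs slightly more than the fixed charge it saves. Only the complete fleet earns a bonus large enough to cover these losses. Because of discounting, the bonus covers them only if all the early replacements happen at once. The fleet must therefore wait until all its cycles line up.

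Cycles of distinct prime lengths are a standard source of long waits in unary automata [4], and Okhotin [11] keeps such cycles disjoint with a common factor. The task here is to make this behavior the unique optimum under one stationary cost function shared by all assets.

Fix $\alpha\in(0,1)$ and $g\ge2$. Choose primes $q_1>\dots>q_g$ and integers $m$ and $N$ with

$$m\ge g+2,\qquad \varepsilon:=\alpha^m\le\frac1{200g^3},\qquad N\ge mq_1+2.\tag{4}$$

Put $\ell_a=mq_a$ for $a\le g$, and $\ell_{g+1}=m$. Set

$$K=1,\qquad n=\lceil24g^3/\varepsilon\rceil,\qquad \eta=g/n,\qquad n_a=n+a\quad(1\le a\le g).$$

Since $n\le25g^3/\varepsilon$, we have

$$\varepsilon^2\le\frac1{8n},\qquad \frac2n\le\eta\le\frac{\varepsilon}{24g^2}.\tag{5}$$

Call the lengths $\ell_1,\dots,\ell_{g+1}$ *basic*, the lengths $\ell_a-a$ with $1\le a<g$ *shortened*, and all other lengths *expensive*. We define $f$ first and then realize it by prices, O&M costs and salvage values.

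**Basic lengths.** Let $u_j=1/(\alpha^{-\ell_j}-1)$ and $\Delta_j=u_{j+1}-u_j$. As $\ell_j\ge\ell_{j+1}+m$ and $\ell_g\ge2m$,

$$u_j\le\varepsilon u_{j+1},\qquad \Delta_j\ge(1-\varepsilon)u_{j+1},\qquad u_g\le2\varepsilon^2\le\frac1{4n}.\tag{6}$$

Define increasing breakpoints by $b_j=n+j+\tfrac12$ for $1\le j<g$ and $b_g=d-n/2$, with $b_0=0$ and $b_{g+1}=\infty$. Note that $n_g+n/2\le b_g\le gn$. For $1\le j\le g+1$, set

$$f(\ell_j)=(1-\alpha^{\ell_j})\sum_{i=j}^g\frac{\Delta_i}{b_i}.$$

The term for $\ell_j$ in the minimum in (1) is then

$$V_j(x)=1+u_j+x\sum_{i=j}^g\frac{\Delta_i}{b_i},\qquad\text{and}\qquad V_{j+1}(x)-V_j(x)=\Delta_j\Bigl(1-\frac x{b_j}\Bigr).\tag{7}$$

Hence $\hat V=\min_jV_j$ equals $V_j$ on $[b_{j-1},b_j]$. In the interior of that interval, no other $V_i$ attains the minimum.

**Other lengths.** Let $\hat R$ be given by (1) with $\hat V$ in place of $V$. Choose $f(\ell)$ so that

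$$\hat R(n,\ell)=\begin{cases}1+\eta&\text{if $\ell$ is shortened,}\\ 1+2\varepsilon&\text{if $\ell$ is expensive.}\end{cases}$$

The lengths $N-1$ and $N$ are expensive. Finally, raise one of $f(N-1)$ and $f(N)$, if necessary, until

$$\hat R(n_g,N-1)=\alpha\hat R(n_g,N).\tag{8}$$

**Lemma 3** *For $x\ge n$ we have $V(x)=\hat V(x)$. The unique economic life is $\ell_a$ for size $n_a$ and $m$ for size $d$. Moreover:*

*(a) For $x\ge n$, $R(x,\ell)\ge1+\eta$ if $\ell$ is shortened, and $R(x,\ell)\ge1+2\varepsilon$ if $\ell$ is expensive.*

*(b) $R(n_a,\ell_j)\ge1/(5n)$ for $j\ne a$, and $R(n_g,\ell_j)>\varepsilon$ for $j\ne g$.*

*(c) For $a<g$, $R(n_a,\ell_a-a)\le1+3\eta$, and $R(n_a,\ell)\le1+3\varepsilon$ for every nonbasic $\ell<\ell_a$.*

*(d) The bonus $\beta=V_g(d)-V(d)$ satisfies $\varepsilon/(2g)\le\beta<\varepsilon$. A merge of $k$ clusters gains at most $(k-1)(1+u_g)$, plus $\beta$ if it unites the whole fleet. A simultaneous merge of all $g$ initial clusters gains at least $g-1+\beta$.*

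**Proof.** The function $\hat R(\cdot,\ell)$ is convex, and $\hat R(0,\ell)<1$ because $\hat V(0)>1$. For nonbasic $\ell$ we have $\hat R(n,\ell)>1$, so $\hat R(x,\ell)\ge\hat R(n,\ell)$ for $x\ge n$. Nonbasic lengths therefore never attain the minimum in (1) at these sizes. This proves the opening statements and (a).

(b) We have $R(x,\ell_j)=(V_j(x)-V(x))/u_j$. Expand $V_j(n_a)-V_a(n_a)$ by (7) as a sum of positive terms, and keep the term adjacent to $j$. For $j>a$, (6) gives

$$R(n_a,\ell_j)\ge\frac{\Delta_{j-1}}{u_j}\Bigl(1-\frac{n_a}{b_{j-1}}\Bigr)\ge(1-\varepsilon)\Bigl(1-\frac{n_a}{b_a}\Bigr).$$

The last factor is at least $1/(4n)$, and it is at least $1/4$ when $a=g$. For $j<a$,

$$R(n_a,\ell_j)\ge\frac{\Delta_j}{u_j}\Bigl(\frac{n_a}{b_j}-1\Bigr)\ge\frac{1-\varepsilon}{\varepsilon}\cdot\frac1{4n}\ge\frac1{5n\varepsilon},$$

which exceeds $\varepsilon$ by (5).

(c) We have $V(n)\le V_a(n)$ and $V(n_a)=V_a(n_a)$. For $\ell\le\ell_a$, it follows that

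$$\alpha^\ell\Bigl[R(n_a,\ell)-\frac{n_a}nR(n,\ell)\Bigr]\le\frac an\bigl[(1-\alpha^\ell)(1+u_a)-1\bigr]\le0 .$$

Thus $R(n_a,\ell)\le(1+\eta)R(n,\ell)$, and both bounds follow.

(d) By (7), $\beta=\Delta_gn/(2b_g)$. Here $\varepsilon\le\Delta_g\le\varepsilon/(1-\varepsilon)$ and $3n/2\le b_g\le gn$, which gives the bounds on $\beta$.

For a merge of total size $X$ and any $j\le g$,

$$\sum_iV(x_i)\le\sum_iV_j(x_i)\le V_j(X)+(k-1)(1+u_g).$$

If $X<d$, then $X<d-n<b_g$, and we choose $j$ with $V_j(X)=V(X)$. If $X=d$, we choose $j=g$.

Finally, (7) gives $V(n_a)\ge1+n_a\Delta_g/b_g$ for $a<g$. Adding $V(n_g)=V_g(n_g)$ yields $\sum_aV(n_a)\ge g-1+V_g(d)$. □

**Cost data.** Take

$$c_i=i,\qquad p=C(1-\alpha^{N+1}),\qquad r_\ell=C(1-\alpha^{N+1-\ell})+\alpha^{-\ell}\Bigl(\sum_{i<\ell}\alpha^ic_i-f(\ell)\Bigr).$$

The resulting cost of a life is $f(\ell)+C(1-\alpha^\ell)$. This adds $Cx$ to $V(x)$ and changes no regret or gain. A sufficiently large integer $C=2^{O(N)}$ gives $p>r_1>\dots>r_N>0$.

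Suppose that $\alpha=w/v$ is a fixed rational. All denominators then divide a fixed power of the product of $(wv)^N$, $n$, $n_g$, the numbers $2b_1,\dots,2b_g$, and the numbers $v^{\ell_j}-w^{\ell_j}$. Each of these $O(g)$ factors has $O(N)$ bits. After scaling all costs by a common factor, the data have $O(gN)$ bits.

**Initial ages.** Cluster $a<g$ has age $\ell_g-1-a$, so it was bought at time $a+1-\ell_g$. Cluster $g$ has age $N-1$ in instance $\mathcal I$ and age $\ell_g$ in instance $\mathcal I'$. In both instances the ages are distinct and less than $N$, as required in [6].

## 5 Optimal Schedules for the Instances

Put

$$\Lambda=mq_1\cdots q_g,\qquad\tau=\Lambda-\ell_g+1 .$$

In $\mathcal I$, cluster $g$ is first replaced at a time $\theta\in\{0,1\}$. By (8), its initial life contributes the same amount to (2) in both cases. We drop that life from $E$ and from all counts below. In $\mathcal I'$ we drop nothing and set $\theta=0$.

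The *phase* of a time is its residue modulo $m$. The first counted life of cluster $a<g$ starts in phase $a+1$, and that of cluster $g$ starts in phase $\theta$. These $g$ *home phases* are distinct. A life is a *shift* if its length is not a multiple of $m$. It is *regular* if it belongs to an unmerged initial cluster $a$ and has length $\ell_a$.

Let $t^*\le\infty$ be the time at which a schedule unites the whole fleet, with $\alpha^\infty=0$. Let $E^*$ be the sum of the terms of $E$ with $t\le t^*$. All later terms are regrets, so $E\ge E^*$.

Define $R'=R-(1+u_g)$ for shifts and $R'=R$ for other lives. Lemma 3, (5) and (6) give three facts.

- Every life has $R'\ge0$.
- Every shift, and every irregular life of an unmerged cluster, has $R'\ge1/(5n)$.
- Every life of expensive length has $R'>\varepsilon$.

**Lemma 4** *Every schedule satisfies*

$$E^*\ge\sum_{\text{lives with }t\le t^*}\alpha^tR'-\beta\alpha^{t^*}.\tag{9}$$

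*If $t^*$ is finite and its phase is not a home phase, then $E^*\ge(1-\varepsilon)\alpha^{t^*}$.*

**Proof.** Count a merge of $k$ clusters as $k-1$ *joins*, and suppose that $M$ joins occur by time $t$. Form the graph whose vertices are times and whose edges are the lives ending by $t$. Mark the start of the first counted life of each initial cluster. The $g$ marked vertices lie in at most $g-M$ components.

After the shifts are deleted, each component lies in a single phase, so the marked vertices lie in $g$ components. Hence at least $M$ shifts end by time $t$. In time order, the $i$th shift therefore ends no later than the $i$th join.

Charge $1+u_g$ of the regret of that shift against that join. By Lemma 3(d), these charges cover all discounted gains except $\beta\alpha^{t^*}$. This proves (9).

For the last claim, mark $t^*$ as well. The $g+1$ marked vertices are connected by time $t^*$ and have distinct phases, so at least $g$ shifts end by then. There are only $g-1$ joins. An uncharged shift contributes at least $\alpha^{t^*}$, and $\beta<\varepsilon$. □

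Let $S(t)$ be the following schedule for $\mathcal I$, defined for $t\ge0$ with $t\equiv\tau\pmod\Lambda$. It has $\theta=1$. All lives up to time $t$ are regular, except that each cluster $a<g$ reaches $t$ with a life of length $\ell_a-a$. After $t$, the whole fleet is replaced every $m$ periods.

This schedule is feasible because $t\equiv1-\ell_g\pmod{\ell_a}$ for every $a\le g$. It has $E=E^*=-P\alpha^t$, where $P$ does not depend on $t$. By Lemma 3(c), Lemma 3(d) and (5),

$$P\ge\beta-3g\eta\ge\frac\varepsilon{2g}-\frac\varepsilon{8g}>0 .$$

**Lemma 5** *(a) If $t^*=\infty$, then $E\ge0$, with equality only if all lives are regular.*

*(b) If $t^*<\infty$ and $E^*\le0$, then $\theta=1$, $t^*\equiv\tau\pmod\Lambda$, and the schedule agrees with $S(t^*)$ through time $t^*$. In particular, $t^*\ge\tau$.*

**Proof.** (a) By (9), $E\ge0$, and equality forces every $R'$ to vanish. There are then no shifts, hence no merges, and hence no irregular lives.

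(b) By (9), every life ending at a time $t\le t^*$ has

$$R'\le\beta\alpha^{t^*-t}<\varepsilon\,\alpha^{t^*-t}.\tag{10}$$

None of these lives is expensive, so all have length at least $m$. A life ending before $t^*$ is followed by one of them, and so it ends by $t^*-m$. By (10), it has $R'<\varepsilon^2<1/(5n)$. Thus no shift ends before $t^*$, no merge occurs before $t^*$, and all lives ending before $t^*$ are regular.

Each cluster must therefore pass from its home phase to the phase of $t^*$ in its last life. A basic or shortened life lowers the phase by one of $0,1,\dots,g-1$. (If cluster $g$ has no counted life ending by $t^*$, then $t^*=\theta$ and its change of phase is zero.) As the home phases are distinct,

$$\{\theta,2,\dots,g\}\equiv\{t^*,t^*+1,\dots,t^*+g-1\}\pmod m .$$

Since $m\ge g+2$, the set $\{0,2,\dots,g\}$ contains neither neighbor of $0$ and is not a cyclic interval. Hence $\theta=1$ and $t^*\equiv1\pmod m$.

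Cluster $a<g$ must lower its phase by $a$, so its last life has length $\ell_a-a$. The last life of cluster $g$, if counted, is basic. By (10) and Lemma 3(b), it is regular. It follows that $t^*\equiv1-\ell_g\pmod{\ell_a}$ for all $a\le g$. These congruences say that $t^*\equiv\tau\pmod\Lambda$, and $0<\tau<\Lambda$. □

**Theorem 3** *For any parameters satisfying (4), the following hold.*

*(a) Instance $\mathcal I'$ has a unique optimal schedule, and its period is $\Lambda$.*

*(b) Instance $\mathcal I$ has a unique optimal schedule. It keeps every asset at time zero, and its only merge occurs at time $\tau$. The settling time thus exceeds $\tau$.*

*(c) If $0<T<\tau$ and $\ell_g$ divides $T$, every optimal $T$-period schedule for $\mathcal I$ replaces cluster $g$ at time zero. The solution horizon is thus at least $\tau$.*

**Proof.** (a) Here $\theta=0$. By Lemma 5, the schedule with only regular lives has $E=0$, and every other schedule has $E>0$. The clusters have distinct sizes, so a period of the state must be a multiple of each of $\ell_1,\dots,\ell_g$.

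(b) By Lemma 5, a schedule with $E<0$ agrees with some $S(t^*)$ through time $t^*\ge\tau$. It therefore has $E\ge-P\alpha^{t^*}\ge-P\alpha^\tau$. Equality holds only for $S(\tau)$, because $m$ is the unique economic life of the whole fleet.

(c) Extend a $T$-period schedule by buying the whole fleet at time $T$ and replacing it every $m$ periods thereafter. This adds the same cost to every schedule, so we may compare the values of $E$ for the extensions.

First take $\theta=0$, and let all lives be regular except that the last life of each cluster $a<g$ is cut off at $T$. Cluster $g$ reaches $T$ by regular lives. The $g-1$ truncated lives are shifts, and the only merge is at $T$. By Lemma 3(c) and (d),

$$E\le\alpha^T\bigl[(g-1)(1+3\varepsilon)-(g-1+\beta)\bigr]<3g\varepsilon\,\alpha^T .$$

Now take any extension with $\theta=1$. It has $t^*\le T<\tau$. If $m$ divides $t^*$, then $t^*$ is not in a home phase, and Lemma 4 gives $E\ge(1-\varepsilon)\alpha^T$. Otherwise the united fleet needs a shift ending in $(t^*,T]$. Since $E^*>0$ by Lemma 5(b), we then have $E>\alpha^T$.

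As $3g\varepsilon<1-\varepsilon$, every optimal $T$-period schedule has $\theta=0$. By (b), $T$ is not safe. This applies in particular to $T=\tau-1$. □

**Example 1:**

Let $\alpha=1/2$, $g=10$, $m=18$ and $N=540$, and use the first ten primes. Then $\ell_g=36$ divides $N$, and $\tau=116{,}454{,}478{,}105$. The integer program with $T=2N=1080$ replaces the oldest cluster at time zero. So does the program for every other multiple of $N$ below $\tau$. The unique optimal infinite horizon schedule keeps that cluster. □

## 6 Worst-Case Horizons for PRES

**Theorem 4** *Fix a rational $\alpha\in(0,1)$, and consider instances with maximum age $N$ whose data have $N^2$ bits. As $N\to\infty$, the following hold.*

*(a) The largest settling time, the largest period and the largest solution horizon all lie between*

$$\exp\Bigl(\bigl(\tfrac1{\sqrt2}-o(1)\bigr)\sqrt{N\ln N}\Bigr)\quad\text{and}\quad\exp\Bigl(\bigl(1+o(1)\bigr)\sqrt{N\ln N}\Bigr).$$

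*(b) For a fixed number $g\ge2$ of initial clusters, all three are $\Theta(N^g)$.*

*(c) For infinitely many $N$, there is an instance in which no positive multiple of $N$ below $\exp((1/\sqrt2-o(1))\sqrt{N\ln N})$ is safe.*

*The lower bounds hold with strictly increasing O&M costs and $p>r_1>\dots>r_N>0$. For the settling time and the period, (a) and (b) also hold for every fixed real $\alpha\in(0,1)$ and unrestricted real costs.*

**Proof.** The upper bounds follow from Lemma 2 and Theorems 1 and 2, since $g\le N$.

For the lower bounds we apply Theorem 3, noting that $\tau\ge\Lambda/2$. In every case below $g=O(\sqrt N)$. For rational $\alpha$, the data therefore have $O(N^{3/2})$ bits, which is at most $N^2$ for large $N$.

(a) Use the first $g$ primes and $m=g+2$, with $g$ as large as $mq_1+2\le N$ allows. Condition (4) holds for large $N$, and $d=2^{O(g)}$. The prime number theorem gives $q_1\sim g\ln g$ and $\ln\Lambda\sim g\ln g$. Thus $N\sim g^2\ln g$ and $\ln g\sim\frac12\ln N$, so that

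$$\ln\Lambda\sim\sqrt{N\ln g}\sim\sqrt{\tfrac12N\ln N}.$$

(b) Choose a constant $m$ satisfying the first two conditions in (4). For large $N$ there are $g$ primes between $N/(2m)$ and $(N-2)/m$. They give $\Lambda=\Omega(N^g)$.

(c) For each large $g$, use the primes and the value of $m$ from (a), with $N=m(q_1+1)$. Since $q_1$ is odd, $\ell_g=2m$ divides $N$. Theorem 3(c) then applies to every positive multiple of $N$ below $\tau$, and the estimate of $\Lambda$ is unchanged. □

## 7 Conclusions and Directions for Future Research

For PRES with constant demand, stationary costs and a fixed discount factor, the worst-case settling time and period are $\exp(\Theta(\sqrt{N\log N}))$. The same holds for the solution horizon when the discount factor is rational and the data have $N^2$ bits. The finite horizon program of [6] must therefore be superpolynomially large to guarantee the infinite horizon decision, whatever valid inequalities are added to it. With strictly increasing marginal holding costs, $O(gN^2+B)$ periods suffice.

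The lower bounds concern exact optimality. The wrong first decision in $\mathcal I$ loses only $P\alpha^\tau$ times the fixed charge, so short horizons may still be adequate when a nearly optimal schedule is acceptable.

Three questions remain open. The constant in the exponent is determined only to lie between $1/\sqrt2$ and $1$. Our superpolynomial examples have $2^{O(\sqrt N)}$ assets, and we have not shown that polynomially many suffice. We also do not know whether the bound $O(gN^2)$ on the settling time under increasing marginal holding costs is tight.
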